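# Equivalence and Joint Range of Covariate Adjustments under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria tell us which covariate adjustments remove confounding and selection biases. They say little about the other adjustments, although studies routinely report many of them and draw conclusions from how they compare. We determine what a causal diagram implies about such a collection, for strictly positive models on finite domains of unrestricted size. We first give a necessary and sufficient graphical condition for two adjustments to agree in every model. It allows hidden variables, post-treatment covariates, selection and external data, and it covers sequential adjustments that share an order of treatments and selection. We then prove that these equalities are the only constraints: the adjusted means of a bounded outcome score and its causal mean can jointly take any interior values that respect them. Hence no function of inadmissible estimates identifies the effect or bounds it nontrivially. For a binary treatment that is an ancestor of a binary outcome, risk differences in $(-\frac12,\frac12)$ are equally free, provided the treatment affects neither selection nor the covariates. When a binary treatment does drive selection, four inadmissible adjustments can determine the effect exactly.

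## Introduction

An observational study rarely reports a single number. It gives a crude estimate, another adjusted for age and sex, a third adjusted for more covariates, and often versions reweighted to a census. Some studies report thousands of such estimates (Patel, Burford, and Ioannidis 2015; Simonsohn, Simmons, and Nelson 2020). Readers then reason from the pattern. They may expect the effect to lie within the reported range, or extrapolate the trend seen as covariates are added.

Two systematic errors separate these numbers from the causal effect. *Confounding bias* comes from common causes of treatment and outcome, and *selection bias* from the way units enter the sample. An adjustment that removes both in every model of a diagram is called *admissible*. Admissibility has been characterized without selection (Shpitser, VanderWeele, and Robins 2010), with selection and external data (Correa and Bareinboim 2017; Correa, Tian, and Bareinboim 2018), and for sequential adjustment (Jung, Park, and Lee 2024). Freni, Henckel, and Weichwald (2026) study the verification of more general formulas.

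These results judge one formula at a time. When a criterion fails, they supply some model in which the formula has some bias. They leave open whether two wrong estimates bracket the effect, whether one is always closer than another, and whether several can be combined into a right one. These questions matter most when no admissible set has been measured, and they arise in recent discussions of multiple specifications (Okubo 2026; García Meixide and Ríos Insua 2026).

The closest earlier work is by Pearl and Paz (2014). They characterize when two sets of pre-treatment covariates give the same estimate in an unselected population, and they give further conditions for treatment-dependent covariates and selection. To our knowledge, no necessary and sufficient condition covers the general case. On joint behavior, Pearl (2014) describes a diagram in which the sign of the estimate reverses each time a covariate is added.

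In this paper we solve the following problems for arbitrary diagrams, over strictly positive models with finite domains of unrestricted size.

1. **Equivalence.** When do two adjustments agree in every model? For adjustments with the same order of treatments and selection, this happens exactly when they have the same *signature*, a graphical object computed in linear time per stage (Thm. 1). Admissibility is the special case in which one of the two is the causal effect.
2. **Joint range.** Which values can a family of adjusted means and the causal mean take together? They take all interior values that respect equivalence (Thm. 2). Monotonicity assumptions that allow vector-valued variables add only pairwise inequalities, up to closure (Thm. 4).

We also examine binary treatments. A version of the second answer holds for them when treatment affects neither selection nor the covariates (Thm. 3), and it can fail otherwise (Prop. 1).

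## Preliminaries

A causal diagram $G$ is a directed acyclic graph over a set $\mathbf V$. Hidden variables are drawn as nodes, so a bidirected edge stands for a hidden common parent. We write $Pa$, $Ch$ and $An$ for parents, children and ancestors. Every node is its own ancestor.

A *model* gives each node a finite domain with at least two values and a strictly positive table $P(v\mid pa_V)$. Interventional distributions come from the truncated product (Pearl 2009). On fixed domains, "almost every model" refers to Lebesgue measure on the tables. A *selection indicator* $S$ is a childless binary node, equal to 1 for sampled units.

Let $\mathbf Z$ be a set of covariates and $\mathbf T\subseteq\mathbf Z$ the part that is reweighted to external data. The generalized adjustment formula is

$$\theta_{\mathbf Z,\mathbf T}(\mathbf y)=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z,S{=}1)\,P(\mathbf z\mid \mathbf t,S{=}1)\,P(\mathbf t).\tag{1}$$

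The cases $\mathbf T=\emptyset$ and $\mathbf T=\mathbf Z$ are the Type 1 and Type 2 formulas of Correa and Bareinboim (2017). The general case is due to Correa, Tian, and Bareinboim (2018). We work in a larger class, which also contains the g-formula (Robins 1986).

**Definition 1 (Specification).** Fix disjoint sets $\mathbf X_1,\dots,\mathbf X_m$, each a set of treatments or a single selection indicator. Their members are called *gates*. Fix an outcome set $\mathbf Y$ that contains no gate. A *specification* $\sigma$ consists of values $\mathbf x_1,\dots,\mathbf x_m$, with selection indicators set to 1, and covariate sets $\mathbf Z_1\subseteq\dots\subseteq\mathbf Z_m$ that contain no gate. Put $Q_0=P$ and

$$Q_j(\mathbf v)=Q_{j-1}(\mathbf z_j)\,P(\mathbf v\mid \mathbf z_j,\mathbf x_{\le j}).\tag{2}$$

The *ideal* specification $do(\mathbf x)$ has no covariates, and instead has $Q_j=P(\cdot\mid do(\mathbf x_{\le j}))$. In both cases the *estimand* $\theta_\sigma$ is the distribution of $\mathbf Y$ under $Q_m$.

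Eq. (1) is the case with gates $(\{S\},\mathbf X)$ and covariate sets $(\mathbf T,\mathbf Z)$. Since $S$ is childless, the ideal estimand is the causal effect in the whole population.

For a non-ideal specification, nesting gives $Q_{j-1}(\cdot\mid\mathbf z_j)=P(\cdot\mid\mathbf z_j,\mathbf x_{<j})$. Therefore, for $\mathbf v$ consistent with the gate values,

$$Q_m(\mathbf v)=P(\mathbf v)\Big/\prod_{j=1}^m P(\mathbf x_j\mid\mathbf z_j,\mathbf x_{<j}).\tag{3}$$

Specifications under comparison always share $\mathbf Y$ and the ordered list of gates. The gate values they use are called *named*, and every model must have these values in its domains. Two specifications are *equivalent* if their estimands agree in every model. A specification is *admissible* if it is equivalent to $do(\mathbf x)$.

## Comparing Adjustments under Selection Bias

Consider one treatment $X$, no selection, and two covariate sets with no descendants of $X$. Pearl and Paz (2014) prove that the sets are equivalent if and only if both satisfy the backdoor criterion or $X$ has the same Markov boundary in both. Two small diagrams show why the general case needs a different criterion.

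> (a) $X\to Y,\quad X\to L_1\to L_2\to Y$
>
> (b) $X\to Y,\quad X\leftarrow U\to Y,\quad X\leftarrow I\to S$
>
> (c) $X\to Y,\quad X\leftarrow W_1\to Y,\quad X\leftarrow W_2\to Y,\quad X\to S$
>
> Figure 1: Three diagrams, given by their edges. $U$ is hidden.

In Fig. 1(a), neither $\{L_1\}$ nor $\{L_2\}$ is admissible, and their Markov boundaries differ. They are nevertheless equivalent:

$$\sum_{l_1}P(y\mid x,l_1)P(l_1)=\sum_{l_1,l_2}P(y\mid x,l_2)P(l_2\mid l_1)P(l_1)=\sum_{l_2}P(y\mid x,l_2)P(l_2).$$

In Fig. 1(b), $Y$ is independent of $S$ under $do(x)$, so selection would be harmless in an experiment. One might expect that, after adjusting for $I$, it makes no difference whether $I$ is reweighted. But the unblocked confounder makes $P(y\mid x,i)$ depend on $i$, and its averages over $P(i)$ and $P(i\mid S{=}1)$ differ. The confounding that remains determines which selection matters. Our criterion follows this dependence by working backward from the outcome.

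## Equivalence of Generalized Adjustments

Each step of (2) keeps the covariates and redraws the other variables. For many variables the redrawing changes nothing. The signature records those for which it matters.

**Definition 2 (Signature).** Set $\mathbf Y_m=\mathbf Y$. For $j=m,\dots,1$, let $\mathbf C=\mathbf Z_j\cup\mathbf X_{\le j}$ and $\mathbf A=An(\mathbf C)$. For an ideal specification take $\mathbf A=\emptyset$ instead. Let $H$ be $G$ without the edges leaving $\mathbf C$, and let $\mathbf D$ be the set of ancestors of $\mathbf Y_j\setminus\mathbf C$ in $H$. Parents and children below refer to $G$.

(a) The *blocks* are the connected components of $H$ restricted to $\mathbf A$. A block is *biasing* if it meets both $\mathbf D$ and $\mathbf X_j\cup Ch(\mathbf X_j)$. Let $\mathbf B_j$ be the union of the biasing blocks.

(b) Let $\mathbf F_j$ be the smallest set containing every node of $\mathbf D\setminus\mathbf A$ that has a parent in $\mathbf X_j\cup(\mathbf B_j\setminus\mathbf C)\cup\mathbf F_j$.

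(c) With $\mathbf R_j=\mathbf B_j\cup\mathbf F_j$, the outcomes of the preceding stage are

$$\mathbf Y_{j-1}=(\mathbf Z_j\cap\mathbf B_j)\ \cup\ \big[(\mathbf Y_j\cup Pa(\mathbf R_j))\setminus(\mathbf R_j\cup\mathbf X_{\le j})\big].$$

The *signature* lists, for each $j$, the sets $\mathbf B_j$, $\mathbf Z_j\cap\mathbf B_j$ and $\mathbf F_j$, and the values of those gates of $\mathbf X_{\le j}$ that lie in $\mathbf R_j\cup Pa(\mathbf R_j)$.

Each stage takes a constant number of graph searches. Call stage $j$ *chronological* if no node of $\mathbf X_j$ has a descendant in $\mathbf Z_j\cup\mathbf X_{<j}$. A selection stage is always chronological.

**Theorem 1 (Equivalence Criterion).** *Two specifications, either of which may be ideal, are equivalent if and only if they have the same signature.*

*If the signatures differ, the estimands differ in almost every model on any fixed domains, provided that each gate has two unnamed values at every stage that is not chronological for both specifications.*

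In Fig. 1(a), both sets give $\mathbf B_1=\emptyset$ and $\mathbf F_1=\{Y\}$. In Fig. 1(b), adjusting for $I$ gives $\mathbf B_2=\{X,U\}$, so $I$ becomes an outcome of the selection stage. In Fig. 1(c), the following specifications all have $\mathbf F_2=\{Y\}$ and $\mathbf F_1=\emptyset$. No two are equivalent, and only the last is admissible.

| $\mathbf Z$ | $\mathbf T$ | $\mathbf B_2$ | $\mathbf Y_1$ | $\mathbf B_1$ |
|---|---|---|---|---|
| $\emptyset$ | $\emptyset$ | $X,W_1,W_2$ | $\emptyset$ | $\emptyset$ |
| $W_1$ | $\emptyset$ | $X,W_2$ | $W_1$ | $S,X,W_1,W_2$ |
| $W_1$ | $W_1$ | $X,W_2$ | $W_1$ | $\emptyset$ |
| $W_1,W_2$ | $\emptyset$ | $\emptyset$ | $W_1,W_2$ | $S,X,W_1,W_2$ |
| $W_1,W_2$ | $W_1,W_2$ | $\emptyset$ | $W_1,W_2$ | $\emptyset$ |

To prove sufficiency, consider a block $\beta$. Call $\beta\setminus\mathbf C$ its *free* nodes and $(\beta\cup Pa(\beta))\cap\mathbf C$ its *boundary*. For a boundary value $b$, put

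$$\varphi_\beta^{\,b}=\sum_{\beta\setminus\mathbf C}\ \prod_{V\in\beta}P(v\mid pa_V),\qquad \pi_\beta(\cdot\mid b)=\frac{\prod_{V\in\beta}P(v\mid pa_V)}{\varphi_\beta^{\,b}}.$$

The $\varphi_\beta^{\,b}$ are the c-factors of Tian and Pearl (2002) when all nodes outside $\mathbf C$ are treated as hidden. Their product is $P(\mathbf c)$, so

$$P(\mathbf v\mid\mathbf c)=\prod_\beta\pi_\beta\ \prod_{V\notin\mathbf A}P(v\mid pa_V).\tag{4}$$

Define a kernel $\kappa_j(\mathbf y_j\mid\mathbf y_{j-1})$ as follows. Fix $\mathbf Y_{j-1}$ and $\mathbf X_{\le j}$ at their values. Draw the free nodes of each biasing block independently from $\pi_\beta$. Then draw $\mathbf F_j$ from its tables and read off $\mathbf Y_j$. By (c), every value these steps need is available.

**Lemma 1 (Peeling).** *For every specification and every stage $j$,*

$$Q_j(\mathbf y_j)=\sum_{\mathbf y_{j-1}}\kappa_j(\mathbf y_j\mid\mathbf y_{j-1})\,Q_{j-1}(\mathbf y_{j-1}).\tag{5}$$

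*The term $Q_{j-1}(\mathbf y_{j-1})$ does not depend on the tables of $\mathbf F_j$. If stage $j$ is chronological, it does not depend on those of $\mathbf X_j\cup Ch(\mathbf X_j)$ either.*

*Proof.* Put $\mathbf N=\mathbf D\setminus\mathbf R_j$, so that $\mathbf Y_{j-1}\subseteq\mathbf N\cup\mathbf Z_j$. A node of $\mathbf D$ with a parent in $\mathbf X_j\cup(\mathbf B_j\setminus\mathbf C)$ belongs to a biasing block if it is in $\mathbf A$, and to $\mathbf F_j$ otherwise. A node of $\mathbf D$ with a parent in $\mathbf F_j$ is outside $\mathbf A$, so it is in $\mathbf F_j$. Hence

$$Pa(\mathbf N)\subseteq\mathbf N\cup\mathbf Z_j\cup\mathbf X_{<j}.\tag{6}$$

For an ideal specification, (6) shows that $\mathbf N$ has the same distribution under $do(\mathbf x_{\le j})$ and $do(\mathbf x_{<j})$, and that this distribution involves only the tables of $\mathbf N$. All claims follow.

For a non-ideal specification, a block that meets $\mathbf N$ meets $\mathbf D$ but is not biasing, so its $\pi_\beta$ does not involve $\mathbf x_j$. By (4) and (6), the distribution of $\mathbf N$ given $\mathbf c$ does not depend on $\mathbf x_j$. It therefore equals $P(\mathbf n\mid\mathbf z_j,\mathbf x_{<j})=Q_{j-1}(\mathbf n\mid\mathbf z_j)$.

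Again by (4) and (6), given $\mathbf c$ and $\mathbf n$, the nodes of $\mathbf R_j\setminus\mathbf C$ are distributed as in the definition of $\kappa_j$. Averaging over $Q_{j-1}(\mathbf z_j)$ gives (5).

Finally, by (3) and (6), $Q_{j-1}(\mathbf y_{j-1})$ involves only the tables of the ancestral set $\mathbf N\cup An(\mathbf Z_j\cup\mathbf X_{<j})$. This set avoids $\mathbf F_j$. In the chronological case it also avoids $\mathbf X_j\cup Ch(\mathbf X_j)$. □

*Proof of Theorem 1 (if).* The set $\mathbf Y_j$ and stage $j$ of the signature determine $\mathbf Y_{j-1}$ and $\kappa_j$. Apply (5) at every stage and use $Q_0=P$. □

Necessity is proved in the Appendix, by showing that the biasing blocks can be read from the poles of the estimand as a function of the tables. One consequence is that certain agreements are informative even when little of the diagram is known.

**Corollary 1 (Agreement).** *Let $X$ be a single treatment, and suppose that neither $S$ nor any covariate descends from it. On any fixed domains, almost every model has the following property. Suppose that $\theta_{\mathbf Z,\mathbf T}=\theta_{\mathbf Z',\mathbf T'}$ at level $x$, that $P(x\mid\mathbf z,S{=}1)$ and $P(x\mid\mathbf z',S{=}1)$ are different functions, and that so are $P(S{=}1\mid\mathbf t)$ and $P(S{=}1\mid\mathbf t')$. Then both estimands equal $P(\mathbf y\mid do(x))$.*

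*Proof.* Both stages are chronological, so outside a null set agreement implies equal signatures. At stage 2 only the block of $X$ can be biasing, and this block with its boundary determines $P(x\mid\mathbf z,S{=}1)$. Since the two functions differ, $\mathbf B_2=\emptyset$. Likewise $\mathbf B_1=\emptyset$. Then $\mathbf F_1=\emptyset$, and $\mathbf F_2$ consists of the nodes after $X$ on directed paths to $\mathbf Y$. This is the ideal signature. □

## Joint Range of Generalized Adjustments

We now show that the diagram imposes nothing beyond Theorem 1. A *score* is a real function $f$ on the domain of $\mathbf Y$, and $\theta(f)$ denotes its mean under $\theta$.

**Theorem 2 (Joint Range).** *Let $\theta_1,\dots,\theta_k$ be the estimands of specifications with pairwise different signatures. Ideal specifications are allowed.*

*(a) For every $u\in(0,1)^k$ there are a model and a score $f$ with values in $(0,1)$ such that $\theta_i(f)=u_i$ for all $i$.*

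*Suppose further that the outcome is a single node $Y$ that is not an ancestor of any gate or covariate. Fix any domain for $Y$.*

*(b) For any strictly positive distributions $p_1,\dots,p_k$ on that domain, some model has $\theta_i=p_i$ for all $i$.*

*(c) Let the domains of the other nodes, apart from selection indicators, be sufficiently large. Then in almost every model, changing only the table of $Y$ can move $(\theta_1,\dots,\theta_k)$ to any sufficiently close $k$-tuple of distributions.*

The proof, given in the Appendix, combines models that separate the estimands in pairs and then amplifies the differences by taking independent copies. This is the tensor power trick. Related independence results are known for subgraph densities (Erdős, Lovász, and Spencer 1979) and for election outcomes over subsets of candidates (Saari 1989).

**Corollary 2 (No Combination of Inadmissible Estimates).** *Let $\theta_1,\dots,\theta_k$ be estimands of specifications, none equivalent to $do(\mathbf x)$. Suppose that a rule maps $(\theta_1(f),\dots,\theta_k(f))$ to a set containing $E[f(\mathbf Y)\mid do(\mathbf x)]$, for every model and every score with values in $(0,1)$. Then at every attainable input, the set contains all of $(0,1)$.*

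*Proof.* Keep one specification for each signature, add $do(\mathbf x)$, and apply Theorem 2(a). □

The rule may depend on the diagram in any way. Ranges, medians and extrapolations of inadmissible estimates are all covered. Part (c) shows that non-identification is also typical: under its assumptions, almost every model can be perturbed so that all inadmissible estimands stay fixed while the effect changes. These statements concern the estimates. The raw data may still identify the effect by a formula outside the family.

The models in Theorem 2 may give the treatments additional levels. In the most common design this is unnecessary. For binary $X$ and $Y$, let $\Delta$ denote the *risk difference* of (1), its value for $Y{=}1$ at $x=1$ minus its value at $x=0$. Define $\Delta$ likewise for the causal effect.

**Theorem 3 (Binary Treatment and Outcome).** *Let $X$ be an ancestor of $Y$, and suppose that neither $S$ nor any covariate descends from $X$. Consider $k$ estimands, each of the form (1) or ideal, with pairwise different signatures at $x=1$.*

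*(a) For every $u\in(-\frac12,\frac12)^k$, some model with binary $X$ and $Y$ has $\Delta_i=u_i$ for all $i$.*

*(b) For every $u\in\mathbb R^k$ and $\varepsilon>0$, some model with binary $X$ and $Y$ has $\Delta_i=\lambda u_i$ for all $i$ and some $\lambda>0$, with all table entries of $X$ and $S$ within $\varepsilon$ of $\frac12$.*

Part (a) places no bound on the weights in (3). Part (b) shows that, up to scale, every pattern occurs arbitrarily close to a randomized trial with random sampling. For example, with $n$ independent common causes of $X$ and $Y$, the $2^n$ covariate sets have different signatures. Every ordering and every sign pattern of their risk differences is therefore possible.

Analysts sometimes know the signs of edges (VanderWeele and Robins 2010). To treat such knowledge, define the *product* of two models by pairing their domains and multiplying their tables. A named value $x$ is read as $(x,x)$, and a selection indicator equals 1 when both copies do.

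An *ordered class* is a nonempty set of models with partially ordered domains that is closed under products, with pairs ordered coordinatewise. An example is the class in which, along specified edges, raising the parent stochastically raises the child, with vector-valued variables allowed. Write $i\preceq l$ if $\theta_i(f)\le\theta_l(f)$ for every model in the class and every nondecreasing score.

**Theorem 4 (Monotone Models).** *In an ordered class, the closure of the set of vectors $(\theta_1(f),\dots,\theta_k(f))$, over all its models and all nondecreasing scores with values in $[0,1]$, is*

$$\{u\in[0,1]^k:\ u_i\le u_l\text{ whenever }i\preceq l\}.$$

Thus an upper or lower bound on the effect built from many estimates is never better than the best bound supplied by a single one. We do not give a graphical test for $\preceq$.

## Recovering Effects from Inadmissible Adjustments

Restricting domains can create relations that the diagram alone does not imply. A known case is partial adjustment for a binary confounder under monotonicity (Ogburn and VanderWeele 2012). We show that the assumption on $S$ in Theorem 3 cannot be dropped.

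Fig. 1(c) adds a second confounder to the example that Correa and Bareinboim (2017) use to show how the two biases interact. Suppose that external data cover only $W_1$. Then no available adjustment is admissible.

**Proposition 1.** *In Fig. 1(c), let $X$ be binary and fix $x$ and $y$. Let $a,b,c,d$ be the values of (1) for the first four rows of the table above, in order. If $b\ne a$, then*

$$P(y\mid do(x))=a+\frac{(c-a)(d-a)}{b-a}.$$

*Proof.* Let $x'$ be the other level, and put $p=P(x')$ and $p_S=P(x'\mid S{=}1)$. Given $X$, the indicator $S$ is independent of all other nodes, so $a=P(y\mid x)$. For a covariate set $\mathbf Z$, let

$$g_{\mathbf Z}=\sum_{\mathbf z}P(y\mid x,\mathbf z)\,[P(\mathbf z\mid x')-P(\mathbf z\mid x)].$$

Expanding $P(\mathbf z\mid S{=}1)$ and $P(\mathbf z)$ over the two levels of $X$ gives $\theta_{\mathbf Z,\emptyset}(y)=a+p_S\,g_{\mathbf Z}$ and $\theta_{\mathbf Z,\mathbf Z}(y)=a+p\,g_{\mathbf Z}$. Taking $\mathbf Z=\{W_1\}$ gives $(c-a)/(b-a)=p/p_S$. Taking $\mathbf Z=\{W_1,W_2\}$ gives $P(y\mid do(x))-a=(p/p_S)(d-a)$. □

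In particular, these five estimands are not free. Their risk differences are also constrained whenever the outcome table is constant under one treatment level. To see that the conclusion of Theorem 3 itself fails in general, allow $n$ independent confounders in Fig. 1(c). For every covariate set $\mathbf Z$, the calculation above gives

$$\Delta_{\mathbf Z,\emptyset}-\Delta_{\mathbf Z,\mathbf Z}=[P(X{=}0\mid S{=}1)-P(X{=}0)]\,(g^1_{\mathbf Z}+g^0_{\mathbf Z}),$$

where $g^x_{\mathbf Z}$ is $g_{\mathbf Z}$ at level $x$. This identity leaves the two levels free to compensate for one another, so it does not settle the matter for risk differences alone. We therefore narrow the claim made at the start of this section. What Proposition 1 proves is that the freedom of the adjusted *risks*, on which the proof of Theorem 3 rests, fails when a binary treatment drives selection. The joint range of the risk differences in that case remains open.

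## Conclusions

For positive models on unrestricted finite domains, we have described everything a causal diagram implies about the adjusted means of an outcome score. Def. 2 and Thm. 1 partition the specifications into classes, one of which contains the causal effect. Thm. 2 shows that different classes are unrelated. A bound on the effect drawn from inadmissible estimates must therefore rest on assumptions beyond the diagram, such as signs, bounded weights, functional form or small domains. Prop. 1 shows that small domains can be enough for exact recovery. Describing the joint range on fixed small domains is an open problem.

## Appendix

Fix the domains, and take as *parameters* all entries but one in each row of each table. Estimands are rational functions of the parameters. An identity that holds in all models is an identity of rational functions, so polynomials may be evaluated at deterministic tables. An irreducible polynomial is a *pole* of a rational function if it divides the reduced denominator.

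The first lemma shows that a block can be recognized from its polynomial.

**Lemma 2 (Block Polynomials).** *Let $\beta$ be a block and $b$ a boundary value.*

*(i) The polynomial $\varphi_\beta^{\,b}$ is irreducible and involves the table of every node of $\beta$.*

*(ii) Even when known only up to a nonzero scalar, it determines $\beta$, $\beta\cap\mathbf C$ and $b$.*

*(iii) It is a pole of the marginal $\pi_\beta(o\mid b)$, for any value $o$ of a nonempty set of free nodes.*

*Proof.* Write $\varphi=\varphi_\beta^{\,b}$. It has total degree at most one in the parameters of each table. Give every node a *marked* value, equal to its value in $b$ if it is on the boundary.

(i) For $V\in\beta$, take a directed path from $V$ whose last node is its only node in $\mathbf C$. The path lies in $\beta$, and it may consist of $V$ alone. Let each later node on the path be marked exactly when its predecessor is, and make all nodes off the path uniform. Then $\varphi$ is a positive constant times the probability that $V$ is marked. So the table of $V$ occurs in $\varphi$.

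Suppose $\varphi=gh$. By the degree bound, each table of $\beta$ occurs in exactly one factor. Let $W\to V$ be an edge of $H$ in $\beta$, so that $W$ is free. In the construction above, let $W$ be marked with probability $p$. Let $V$ be marked with probability $r$ if $W$ is marked, and $s$ if not. Then $\varphi$ is proportional to $pr+(1-p)s$, which is not a function of $p$ times a function of $(r,s)$. So the tables of $W$ and $V$ occur in the same factor. Since $\beta$ is connected, the other factor is constant.

(ii) The tables that occur determine $\beta$. If every node ignores its parents, $\varphi$ becomes $\prod_{V\in\beta\cap\mathbf C}P(b_V)$, which determines $\beta\cap\mathbf C$ and its values. Any other boundary node $W$ is a parent of some $V\in\beta$ and lies outside $\beta$. Some row of the table of $V$ occurs in $\varphi$, and every such row has $W=b_W$.

(iii) Write $\pi_\beta(o\mid b)=\psi/\varphi$. The polynomial $\psi$ involves only tables of $\beta$, with degree at most one in each. If $\varphi$ divided $\psi$, the quotient would be constant by (i). But when every node ignores its parents, the quotient is $\prod_V P(o_V)$, which is not constant. □

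The next lemma concerns a single stage $j$. Call a parameter of $\kappa_j$ *fresh* if it belongs to the table of a node in $\mathbf X_j\cup Ch(\mathbf X_j)$. By Lemma 2(i), the polynomial of each biasing block contains a fresh parameter. We write $i$ for a value of $\mathbf Y_{j-1}$.

**Lemma 3 (No Cancellation).** *Let $\delta(i)$ be rational functions that involve neither fresh parameters nor tables of $\mathbf F_j$. Put $\Theta(\mathbf y)=\sum_i\kappa_j(\mathbf y\mid i)\,\delta(i)$.*

*(i) If every $\Theta(\mathbf y)$ is identically zero, then so is every $\delta(i)$.*

*(ii) Suppose that every $\delta(i)$ is positive at positive tables. Then the poles of the functions $\Theta(\mathbf y)$ that contain a fresh parameter are exactly the $\varphi_\beta^{\,b}$ with $\beta$ biasing and $b$ consistent with the gate values.*

*Proof.* Let $\mathbf O=(\mathbf Y_j\cup Pa(\mathbf F_j))\setminus(\mathbf F_j\cup\mathbf X_{\le j})$. Each node of $\mathbf O$ is in $\mathbf Y_{j-1}$ or is a free node of a biasing block.

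Every biasing block has a free node in $\mathbf O$. To see this, follow a directed path of $H$ from the block to $\mathbf Y_j\setminus\mathbf C$. Either the path stays in the block, or its first node outside $\mathbf A$ belongs to $\mathbf F_j$.

Fix a value $o$ of $\mathbf O$, and mark one value of each node of $\mathbf F_j$. Let such a node be marked exactly when its parents in $\mathbf F_j$ are marked and its parents in $\mathbf O$ agree with $o$. Let $\mathbf y$ be marked on $\mathbf Y_j\cap\mathbf F_j$ and agree with $o$ elsewhere. Every node of $\mathbf F_j$ has a directed path to $\mathbf Y_j$ inside $\mathbf F_j$, so $\mathbf Y_j=\mathbf y$ exactly when $\mathbf O=o$. With these tables, $\Theta(\mathbf y)$ becomes

$$\sum_{i\text{ consistent with }o}\delta(i)\prod_{\beta\text{ biasing}}\pi_\beta\big(o_\beta\mid b_\beta(i)\big).\tag{7}$$

Here $o_\beta$ is the part of $o$ on the free nodes of $\beta$, and $b_\beta(i)$ is the boundary value given by $i$ and the gates. Different terms have different tuples $(b_\beta(i))_\beta$, because each node of $\mathbf Y_{j-1}$ is in $\mathbf O$ or on the boundary of a biasing block.

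Choose a biasing block $\beta$ and group (7) as $\sum_b\gamma_b\,\pi_\beta(o_\beta\mid b)$. Blocks are disjoint, so $\gamma_b$ contains no fresh parameter of $\beta$. Hence no $\varphi_\beta^{\,b'}$ divides the reduced numerator or denominator of a nonzero $\gamma_b$. By Lemma 2, if $\gamma_b\ne0$, then $\varphi_\beta^{\,b}$ is a pole of the term indexed by $b$ and of no other term. It is therefore a pole of (7).

For (i), it follows that every $\gamma_b$ vanishes. Each $\gamma_b$ has the form (7) with one block fewer. Repeating the argument isolates each $\delta(i)$ consistent with $o$, and $o$ was arbitrary.

For (ii), given $b$, choose $o$ consistent with it. Then $\gamma_b$ is a nonempty sum of positive terms, so $\varphi_\beta^{\,b}$ is a pole of (7). The denominator of $\Theta(\mathbf y)$ does not involve the tables of $\mathbf F_j$, so fixing those tables cannot have created this pole. Conversely, the only denominators in $\Theta(\mathbf y)$ that contain fresh parameters are the listed ones. □

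**Proof of Theorem 1 (only if).** Fix domains as in the theorem, and suppose that $\sigma$ and $\sigma'$ agree in all models on these domains. We show by induction on $m$ that their signatures agree. This suffices, since a nonzero rational function vanishes only on a null set. The case $m=0$ is trivial. We drop the index $m$ from $\mathbf B,\mathbf F,\mathbf Z$ and $\kappa$, and use primes for $\sigma'$.

*Step 1: separating the last stage.* By Lemma 1,

$$\sum_i\kappa(\mathbf y\mid i)\,q(i)=\sum_{i'}\kappa'(\mathbf y\mid i')\,q'(i'),\tag{8}$$

where $q$ and $q'$ are the distributions of $\mathbf Y_{m-1}$ and $\mathbf Y'_{m-1}$ under $Q_{m-1}$ and $Q'_{m-1}$. If stage $m$ is chronological for both specifications, $q$ and $q'$ contain no fresh parameter.

Otherwise we make the named values rare. Take any model $M^0$ on the domains obtained by deleting the named values of $\mathbf X_m$. Each of these gates retains at least two values. Extend $M^0$ to the original domains in two moves:

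- Fill in arbitrarily every row in which a parent in $\mathbf X_m$ has a named value.
- In each row of each $X\in\mathbf X_m$, give each named value $x$ probability $\varepsilon\,e(x\mid pa_X)$, where $e>0$ is arbitrary, and rescale the unnamed values.

For a gate in $\mathbf X_m$, the kernels use only the entries $\varepsilon e$, and $\varepsilon$ cancels in $\pi_\beta$. For any other child of $\mathbf X_m$, they use only the new rows. So the kernels are the same rational functions as before, with fresh parameters that now vary independently of $M^0$.

As $\varepsilon\to0$, the joint distribution tends to that of $M^0$, and the denominators in (3) for the earlier stages have positive limits. Hence $q$ and $q'$ tend to their values in $M^0$. This is also true for an ideal specification, by the truncated product.

In either case we obtain an identity (8) in which $q$ and $q'$ are positive and contain no fresh parameter.

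*Step 2: the biasing blocks agree.* Compare the poles of the two sides of (8). By Lemmas 3(ii) and 2(ii), the specifications have the same biasing blocks, with the same conditioned nodes and the same gate values on their boundaries. In particular, $\mathbf B=\mathbf B'$ and $\mathbf Z\cap\mathbf B=\mathbf Z'\cap\mathbf B$.

*Step 3: $\mathbf F=\mathbf F'$.* Every node of $\mathbf F$ lies on a path $W\to V_1\to\dots\to V_r$ with $W\in\mathbf X_m\cup(\mathbf B\setminus\mathbf C)$, all $V_t\in\mathbf F$, and $V_r\in\mathbf Y$.

Suppose that no $V_t$ is in $\mathbf Z'$. Then all $V_t$ are in $\mathbf D'$. If $V_1$ were in $\mathbf A'$, its block would be biasing for $\sigma'$. That would give $V_1\in\mathbf B'=\mathbf B$, although $\mathbf B$ and $\mathbf F$ are disjoint. So $V_1$ and its descendants are outside $\mathbf A'$, and all $V_t$ are in $\mathbf F'$.

Suppose instead that some $V_t$ is in $\mathbf Z'$. Then $\sigma'$ is not ideal and $V_1\in\mathbf A'$. If $W$ were in $\mathbf B\setminus\mathbf C$, we would again have $V_1\in\mathbf B'$. So $W\in\mathbf X_m$. Let $w$ be its value in $\sigma$.

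Take a model in which $V_1$ is a noisy indicator of $W=w$, each later $V_t$ is a noisy copy of that indicator from its predecessor, and all other nodes ignore their parents. The distribution of $V_r$ under $\theta_\sigma$ is $P(v_r\mid w)$. Under $\theta_{\sigma'}$ it is $P(v_r)$, because the earlier gates are independent of everything and $\mathbf Z'$ intercepts the path. These differ, a contradiction.

Thus $\mathbf F\subseteq\mathbf F'$, and symmetry gives equality.

Now suppose that a gate in $Pa(\mathbf F)$ has different values $w$ and $w'$ in the two specifications. Use the same construction on a path from that gate to $\mathbf Y$ inside $\mathbf F$. The estimands give $P(v_r\mid w)\ne P(v_r\mid w')$, again a contradiction. So stage $m$ of the two signatures agrees.

*Step 4: induction.* We now have $\kappa=\kappa'$ and $\mathbf Y_{m-1}=\mathbf Y'_{m-1}$. By Lemma 1, neither $q$ nor $q'$ involves the tables of $\mathbf F$. Lemma 3(i) with $\delta=q-q'$ gives $q=q'$.

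So the first $m-1$ stages of $\sigma$ and $\sigma'$, with outcome set $\mathbf Y_{m-1}$, agree in every model on the original domains, or on the reduced domains if Step 1 used them. Def. 1 allows this outcome set to meet the covariates, and the earlier gates keep their domains. The induction hypothesis applies. □

The remaining proofs use products of models. By (2) and the truncated product, the estimand in a product model is the product of the estimands in its factors.

**Lemma 4 (Amplification).** *For every ordered class and $\eta>0$, there are a model in the class and upward closed sets $E_1,\dots,E_k$ of outcome values such that $\theta_i(E_i)>1-\eta$ for all $i$, and $\theta_l(E_i)<\eta$ whenever $i\not\preceq l$.*

*Proof.* If $i\not\preceq l$, some model and nondecreasing score have $\theta_i(f)>\theta_l(f)$. In the product of $N$ copies of that model, let $E_{il}$ be the event that the average of $f$ exceeds the midpoint of the two means. It is upward closed. By the law of large numbers, $\theta_i(E_{il})>1-\eta/k$ and $\theta_l(E_{il})<\eta$ for large $N$. Take the product of these models over all such pairs, and put $E_i=\bigcap_{l:\,i\not\preceq l}E_{il}$. If there are no such pairs, any model will do. □

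**Proof of Theorem 2.** Consider the class of all models, with domains ordered by equality. Every score is nondecreasing, so using $f$ and $-f$ shows that $i\preceq l$ means equivalence. By Theorem 1 this holds only for $i=l$.

Apply Lemma 4. Remove from each $E_i$ the points lying in any other $E_l$, and add all uncovered points to $E_1$. The result is a partition with $\theta_i(E_i)>1-k\eta$. The stochastic matrix $\Gamma_{il}=\theta_i(E_l)$ therefore tends to the identity as $\eta\to0$.

(a) For small $\eta$, the vector $r=\Gamma^{-1}u$ lies in $(0,1)^k$. Let $f=r_l$ on $E_l$.

(b) Put $r_l=\sum_i(\Gamma^{-1})_{li}\,p_i$. Each $r_l$ sums to one, and it is strictly positive for small $\eta$. Replace $Y$ by a variable drawn from $r_l$ when the old value lies in $E_l$, and give the children of $Y$ uniform tables. The denominators in (3) do not change. The new estimands are $\sum_l\Gamma_{il}r_l=p_i$.

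(c) Write $\theta_i(y)=\sum_{pa}\nu_i(pa)P(y\mid pa)$, where $\nu_i$ is the distribution of $Pa(Y)$ under the corresponding $Q_m$. It does not depend on the tables of $Y$ or its descendants. Since $\Gamma$ is invertible, the $\nu_i$ are linearly independent in the model above.

Splitting an unnamed value in two by an independent coin, which all children ignore, leaves the denominators in (3) unchanged and preserves this independence. So on all sufficiently large domains, some $k\times k$ minor of $(\nu_i(pa))$ is a nonzero rational function. In almost every model, the affine map from the table of $Y$ to $k$-tuples of distributions then has full rank, and hence is open. □

The proof of (a) uses only that the estimands are distributions, respect products and are pairwise inequivalent. Products, quotients and sums over whole domains all respect products of models. So (a) also holds for pairwise inequivalent formulas built by these operations that return a distribution of $\mathbf Y$, such as the front-door formula.

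**Proof of Theorem 3.** Take the model and partition from the previous proof for the $k$ estimands at $x=1$. Merge all other values of $X$ into a value 0, and give the children of $X$ arbitrary positive rows at $X=0$. Neither $S$ nor any covariate descends from $X$, so the estimands at $x=1$ are unchanged.

Along a directed path from $X$ to $Y$, attach to each node after $X$ a bit that copies the preceding bit with small error, starting from $X$ itself. This does not affect the denominators in (3). Let $E_l'$ be the event that $E_l$ occurs and the bit at $Y$ equals 1. With superscripts for the treatment level, the matrix

$$\Gamma'_{il}=\theta_i^1(E'_l)-\theta_i^0(E'_l)$$

can be made arbitrarily close to the identity.

(a) Choose it close enough that $r=(\Gamma')^{-1}u$ lies in $(-\frac12,\frac12)^k$. Replace $Y$ by a binary variable with mean $\frac12+r_l$ on $E'_l$ and $\frac12$ elsewhere, and give its children uniform tables. Then $\Delta=\Gamma' r=u$.

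(b) Since $\Gamma'$ is invertible, the signed measures $\nu_i^1-\nu_i^0$ on $Pa(Y)$ are linearly independent. They are therefore independent for almost all tables on these domains, including some within $\varepsilon$ of uniform. For such tables, choose $g$ with $\sum_{pa}(\nu_i^1-\nu_i^0)(pa)\,g(pa)=u_i$ for all $i$. Set $P(Y{=}1\mid pa)=\frac12+\lambda g(pa)$ with $\lambda>0$ small. □

**Proof of Theorem 4.** Every attainable vector satisfies the inequalities, by the definition of $\preceq$. Conversely, let $u$ satisfy them. Take the events of Lemma 4 and the nondecreasing score $f=\max_i u_i\mathbf 1_{E_i}$. Under $\theta_l$, with probability at least $1-k\eta$, the event $E_l$ occurs and no $E_i$ with $i\not\preceq l$ does. In that case $f=u_l$. Hence $|\theta_l(f)-u_l|\le k\eta$ for all $l$, and $\eta$ is arbitrary. □
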